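# Equivalence of intrinsic Bayes factors and Bayes factors for intrinsic priors in linear models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Intrinsic priors are designed so that their Bayes factor agrees asymptotically with the arithmetic intrinsic Bayes factor, an average over training samples. We ask how fast the number of regressors $p$ can grow with the sample size $n$ before the agreement is lost.

Under the intercept only model, and for any design in which no observation is overrepresented, the two Bayes factors are equivalent if and only if $p=o(n^{2/5})$. In the balanced analysis of variance the critical exponent is $2/5$, $4/9$ or $1/2$, according as the distance to the null model is below, at or above one. There we also find the limit law at the critical rate and the exact discrepancy beyond it.

For groups of fixed size we determine the inconsistency set of the arithmetic intrinsic Bayes factor. It is strictly larger than that of the Bayes factor for intrinsic priors.

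## 1 Introduction

In Bayesian variable selection, a normal regression model $M_p$ with $p$ regressors is commonly compared with the intercept only model $M_0$. Since the reference priors are improper, Berger and Pericchi (1996) proposed to make them proper with a minimal training sample, and to average the resulting Bayes factors over all such samples. This gives the arithmetic intrinsic Bayes factor $B^{AI}_{p0}$. For fixed $p$ and regular designs it is asymptotically equivalent to the Bayes factor for certain priors, called intrinsic. These later came to be used in their own right (Moreno et al., 1998).

The theory for growing $p$ concerns the priors. Berger et al. (2003) studied normal mixture priors in the analysis of variance. Moreno et al. (2010) proved that the Bayes factor $B^{IP}_{p0}$ for intrinsic priors is consistent when $p=O(n^b)$ with $b<1$, and found its inconsistency set for $b=1$. Further results appear in Moreno et al. (2015) and Wang and Maruyama (2016). Moreno, Serrano-Pérez and Torres-Ruiz (2025) recall that intrinsic priors were devised to justify $B^{AI}_{p0}$. They then rank several Bayes factors by their inconsistency sets and recommend $B^{IP}_{p0}$.

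This raises two questions. For which $b$ do the intrinsic priors still reproduce $B^{AI}_{p0}$? And where does $B^{AI}_{p0}$ stand in the ranking? Berger and Pericchi (2004) showed that it can be inconsistent for fixed $p$ when the design is very unbalanced, and Betancourt et al. (2026) bound it by using extreme training samples. To our knowledge its asymptotics for growing $p$ have not been studied.

The average over training samples is a weighted $U$-statistic of order $p+2$. Classical results on statistics of growing order (van Es and Helmers, 1988) suggest a transition at $b=1/2$. We show that it comes earlier, at $b=2/5$. Under $M_0$, the expectation that defines the intrinsic prior is carried by training samples whose responses lie in a window of width about $p^{-1/2}$. The data place about $n/\sqrt p$ responses in such a window. The average is stable only while $p$ is small compared with the standard deviation of this count, that is, while $p^{5/2}\ll n$.

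The proofs borrow the overlap calculation of combinatorial testing (Addario-Berry et al., 2010), an inequality for log-concave polynomials (Anari et al., 2019, 2022), and a change of measure of the kind used for directed polymers (Lacoin, 2010).

Section 2 fixes the models and Section 3 the Bayes factors. Section 4 states the results, first for $b<1$ and then for $b=1$. Section 5 concludes, and the proofs are in the appendices.

## 2 The models

Let $\mathbf X$ be an $n\times(p+1)$ matrix of full rank whose first column is $\mathbf 1$. We compare
$$
M_p:\ \mathbf y\sim N_n(\mathbf X\boldsymbol\beta,\sigma^2\mathbf I),\qquad M_0:\ \mathbf y\sim N_n(\alpha\mathbf 1,\tau^2\mathbf I),
$$
with reference priors $1/\sigma$ and $1/\tau$. Put $k=p+1$ and $r=n/k$. Throughout, $p\to\infty$. We write $\phi(\cdot\,;v)$ for the $N(0,v)$ density and $C$ for constants that may change from line to line.

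The Bayes factors to be compared are invariant under changes of location and scale of $\mathbf y$. We therefore take the true variance to be one and the true grand mean to be zero. We consider two settings.

**The null setting.** The design is general and $\mathbf y\sim N_n(\mathbf 0,\mathbf I)$.

**The one-way setting.** There are $k$ groups of $r\ge2$ observations $y_{j1},\dots,y_{jr}\sim N(\mu_j,1)$, with $\sum_j\mu_j=0$. The means may depend on $n$. They are uniformly bounded, and their empirical distribution converges to a law $\nu$. The distance to $M_0$, normalized as in Moreno et al. (2010), is
$$
\delta_k=\frac1k\sum_j\mu_j^2\longrightarrow\delta=\int\mu^2\,d\nu .
$$

In formulas that cover both settings, the null setting corresponds to $\mu_1=\dots=\mu_k=0$.

## 3 Training samples, priors and Bayes factors

### 3.1 The arithmetic intrinsic Bayes factor

A minimal training sample is a set $\ell$ of $p+2$ observations whose design matrix $\mathbf X_\ell$ has rank $p+1$. Let $L$ be the number of these sets, and let $B^N$ denote Bayes factors computed from the reference priors. Then
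$$
B^{AI}_{p0}=B^N_{p0}(\mathbf y)\,A,\qquad A=\frac1L\sum_\ell B^N_{0p}(\mathbf y_\ell).
$$
Let $\mathbf e_\ell$ be a unit vector orthogonal to the columns of $\mathbf X_\ell$. The marginal of $\mathbf y_\ell$ under $M_p$ is $(2|\mathbf X_\ell'\mathbf X_\ell|^{1/2}|\mathbf e_\ell'\mathbf y_\ell|)^{-1}$. With $z=(\alpha,\tau)$, it follows that
$$
A=\iint A(z)\,\frac{d\alpha\,d\tau}{\tau},\qquad
A(z)=\frac2L\sum_\ell|\mathbf X_\ell'\mathbf X_\ell|^{1/2}\,|\mathbf e_\ell'\mathbf y_\ell|\prod_{i\in\ell}\phi(y_i-\alpha;\tau^2).\tag{1}
$$

Define probabilities $w_\ell\propto|\mathbf X_\ell'\mathbf X_\ell|^{1/2}$ and put $\omega_i=\sum_{\ell\ni i}w_\ell$. The $\omega_i$ have average $(p+2)/n$. In the null setting we assume that no observation is overrepresented:
$$
\max_i\omega_i=O(p/n).\tag{D}
$$
This holds if every distinct row of $\mathbf X$ occurs at least $n/(Cp)$ times, because a training sample contains at most two copies of a row. It also holds if a transitive group of permutations of the observations preserves the column space, as in balanced factorial designs.

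### 3.2 Intrinsic priors

Splitting $\mathbf y_\ell$ along $\mathbf e_\ell$ and its orthogonal complement gives
$$
E_{\boldsymbol\beta,\sigma}A(z)=\frac{2\sigma\tau}{\pi(\sigma^2+\tau^2)}\,\frac1L\sum_\ell N\big(\boldsymbol\beta\mid\tilde{\boldsymbol\alpha},(\sigma^2+\tau^2)(\mathbf X_\ell'\mathbf X_\ell)^{-1}\big),\tag{2}
$$
where $\tilde{\boldsymbol\alpha}=(\alpha,\mathbf 0')'$. The exact intrinsic prior is $\pi^I(\boldsymbol\beta,\sigma)=\sigma^{-1}E_{\boldsymbol\beta,\sigma}A$ (Berger and Pericchi, 2004, equation 5). We denote its Bayes factor by $B^I_{p0}$.

Replacing every $\mathbf X_\ell'\mathbf X_\ell$ in (2) by $\frac{p+2}{n}\mathbf X'\mathbf X$ gives the prior $\pi^{IP}$ and the Bayes factor $B^{IP}_{p0}$ of Moreno et al. (2025). We treat both versions. In the null and one-way settings, respectively, the replacement is compensated by the factors
$$
\kappa=\frac{L^{-1}\sum_\ell|\mathbf X_\ell'\mathbf X_\ell|^{1/2}}{|\frac{p+2}{n}\mathbf X'\mathbf X|^{1/2}},
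\qquad
\kappa=\sqrt2\,e^{-(1-\delta)_+/2}\int e^{-\mu^2/(2\max\{1,\delta\})}\,d\nu .
$$

### 3.3 A mixture representation

Let $E$ denote expectation under the true distribution. By (1),
$$
\frac{A}{EA}=\int\Xi(z)\,\Pi(dz),\qquad \Xi(z)=\frac{A(z)}{EA(z)},\qquad \Pi(dz)=\frac{EA(z)}{EA}\,\frac{d\alpha\,d\tau}{\tau}.\tag{3}
$$
Here $\Pi$ is a nonrandom probability measure and $E\,\Xi(z)=1$.

In the one-way setting a training sample contains two observations from one group and one from each of the others. Hence
$$
A(z)=\Big(\frac1k\sum_j\frac{\hat q_j}{\hat f_j}\Big)\prod_j\hat f_j,\qquad \hat f_j=\frac1r\sum_{i=1}^r\phi(y_{ji}-\alpha;\tau^2),\tag{4}
$$
where $\hat q_j$ is the average, over pairs $y,y'$ in group $j$, of the left side of
$$
2|y-y'|\,\phi(y-\alpha;\tau^2)\,\phi(y'-\alpha;\tau^2)\le\tfrac12\big[\phi(y-\alpha;\tau^2)+\phi(y'-\alpha;\tau^2)\big].\tag{5}
$$
The inequality follows from $|u|\phi(u;\tau^2)\le1/4$. In particular $\hat q_j\le\hat f_j$.

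## 4 Asymptotics

We begin with four auxiliary results. In these and in Section 4.1 we assume that $p=o(n)$, so that $r\to\infty$, and that $\delta_k=1$ for all $k$ if $\delta=1$. Put
$$
\gamma=\begin{cases}2/3,&\delta<1,\\ 4/5,&\delta=1,\\ 1,&\delta>1,\end{cases}
\qquad \eta=r^{\gamma-1},\qquad \lambda_n=\frac{k}{r\eta}\sim\frac{p^{1+\gamma}}{n^{\gamma}} .
$$
Let $z^*=(0,\sqrt{(\delta-1)_+})$ and write $x=(a,t)=z/\eta$. Define $J$ on $\mathbb R\times[0,\infty)$ as follows.

- If $\delta<1$, then $J(x)=a^2/2+(1-\delta)t^2/2$.
- If $\delta=1$, then $J(0,t)=t^4/4$, and $J=\infty$ elsewhere.
- If $\delta>1$, then $J(z^*)=0$, and $J=\infty$ elsewhere.

Let $\Pi_\lambda$ be the probability with density proportional to $e^{-\lambda J}$ on the half-plane, half-line or point where $J$ is finite.

**Lemma 1.** *In both settings $z\to z^*$ in $\Pi$-probability. Moreover:*

*i) If $\lambda_n\to0$, then $k/(r\tau)\to0$ and $r^{2/5}\tau\to\infty$ in $\Pi$-probability.*

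*ii) If $\lambda_n\to\lambda\in(0,\infty)$, the law of $x$ converges to $\Pi_\lambda$.*

*iii) If $\lambda_n\to\infty$, the law of $x$ satisfies the large deviation principle with speed $\lambda_n$ and rate $J$.*

*Proof.* See Appendix A.

The function $\psi_z(y;\mu)=\phi(y-\alpha;\tau^2)/\phi(\mu-\alpha;1+\tau^2)$ is the density of
$$
Q_{z,\mu}=N\Big(\frac{\alpha+\tau^2\mu}{1+\tau^2},\ \frac{\tau^2}{1+\tau^2}\Big)
$$
with respect to $N(\mu,1)$. The covariance of $\psi_z$ and $\psi_{z'}$ under $N(\mu,1)$ is therefore
$$
K_\mu(z,z')=\frac{\phi\big(\frac{\alpha+\tau^2\mu}{1+\tau^2}-\alpha';\ \frac{\tau^2}{1+\tau^2}+\tau'^2\big)}{\phi(\mu-\alpha';1+\tau'^2)}-1 .
$$
Locally uniformly on $\{t\ge0,\ t'>0\}$, we obtain
$$
\frac\eta k\sum_jK_{\mu_j}(\eta x,\eta x')\to K(x,x')=
\begin{cases}
h\sqrt{2\pi}\,\phi(a-a';t^2+t'^2),&\delta\le1,\\
\int K_\mu(x,x')\,d\nu,&\delta>1,
\end{cases}\tag{6}
$$
where $h=\int e^{\mu^2/2}d\nu$. Finally, put
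$$
T(z)=\frac1r\sum_{i=1}^n\big[\psi_z(y_i;Ey_i)-1\big],\qquad c_0=\inf_{x:\,t>0}\Big\{J(x)+\tfrac12K(x,x)\Big\}.
$$
For $t,t'>0$, the covariance of $T(\eta x)$ and $T(\eta x')$ is $\lambda_n(K(x,x')+o(1))$.

**Lemma 2.** *In the one-way setting, for fixed $M$ and uniformly for $|\alpha|\le M$ and $r^{-2/5}\le\tau\le M$,*
$$
\log\Xi(z)=T(z)-\tfrac12\operatorname{Var}T(z)+o_P\Big(1+\frac{k}{r\tau}\Big),\qquad \operatorname{Var}T(z)\le\frac{Ck}{r\tau}.
$$

*Proof.* See Appendix B.

**Lemma 3.** *In both settings the following hold.*

*i) If $\liminf\lambda_n>0$, then for fixed $x'$ with $t'>0$, and uniformly for bounded $x$,*
$$
\log E\big[\Xi(\eta x)e^{-T(\eta x')}\big]\le\lambda_n\big[\tfrac12K(x',x')-K(x,x')+o(1)\big].
$$

*ii) If $\lambda_n\to\infty$, then $\log(A/EA)\le-(c_0+o_P(1))\lambda_n$.*

*Proof.* See Appendix C.

**Lemma 4.** *Let $B$ be $B^I_{p0}$ or $\kappa B^{IP}_{p0}$. In both settings,*
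$$
\log\frac{B}{B^N_{p0}\,EA}=
\begin{cases}
o_P(1+\lambda_n),&\delta\le1,\\
-(V_n+\lambda_n/2)/\delta+o_P(1+\lambda_n),&\delta>1,
\end{cases}
$$
*where $V_n=\sum_j\mu_j(\bar y_j-\mu_j)$ and $\bar y_j$ is the mean of group $j$.*

*Proof.* See Appendix D.

### 4.1 The case $b<1$

The first theorem locates the transition for general designs.

**Theorem 1.** *Assume (D), and let $B$ be $B^I_{p0}$ or $\kappa B^{IP}_{p0}$. When sampling from $M_0$:*

*i) $B^{AI}_{p0}/B\to1$ in probability if and only if $p=o(n^{2/5})$.*

*ii) If $p/n^{2/5}\to\infty$, then*
$$
\log\frac{B^{AI}_{p0}}{B}\le-\Big(\frac34+o_P(1)\Big)\frac{p^{5/3}}{n^{2/3}}.
$$

*Proof.* See Appendix E.

In the one-way setting the whole transition can be described, under both models. Put
$$
c(\nu)=\begin{cases}
\frac34(1-\delta)^{1/3}h^{2/3},&\delta<1,\\[4pt]
\frac54(h^2/8)^{2/5},&\delta=1,\\[4pt]
\dfrac12\Big[\dfrac{\delta}{\sqrt{\delta^2-1}}\displaystyle\int e^{\mu^2/(\delta^2+\delta)}d\nu-1-\dfrac1\delta\Big],&\delta>1.
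\end{cases}
$$

**Theorem 2.** *In the one-way setting, let $B$ be $B^I_{p0}$ or $\kappa B^{IP}_{p0}$. Then $c(\nu)>0$ and:*

*i) If $\lambda_n\to0$, then $B^{AI}_{p0}/B\to1$ in probability.*

*ii) If $\lambda_n\to\lambda\in(0,\infty)$, then $B^{AI}_{p0}/B$ converges in law to a positive, nonconstant variable with mean one. For $\delta>1$ its logarithm is $N(-c(\nu)\lambda,\,2c(\nu)\lambda)$. For $\delta\le1$ it is*
$$
W_\lambda=\int\exp\Big\{\sqrt\lambda\,\zeta(x)-\frac\lambda2K(x,x)\Big\}\,\Pi_\lambda(dx),
$$
*where $\zeta$ is a centred Gaussian field with covariance $K$.*

*iii) If $\lambda_n\to\infty$, then $\lambda_n^{-1}\log(B^{AI}_{p0}/B)\to-c(\nu)$ in probability.*

*Proof.* See Appendix F.

Under $M_0$ we have $c(\nu)=3/4$, so the constant in Theorem 1 is sharp.

### 4.2 The case $b=1$

Consider now the one-way setting with a fixed integer $r\ge2$. Moreno et al. (2010, Theorem 2) showed that $B^{IP}_{p0}$ tends to zero or to infinity according as $\delta$ is below or above
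$$
\delta^{IP}(r)=\frac{r-1}{(1+r)^{(r-1)/r}-1}-1,
$$
and that $\delta^{IP}(r)\le1/\log2-1$. As in Moreno et al. (2025), write $S^{IP}=\{(r,\delta):0<\delta\le\delta^{IP}(r)\}$. Let $S^{AI}$ be the set of $(r,\delta)$, with $\delta>0$, such that $B^{AI}_{p0}$ fails to tend to infinity in probability for some sequence of means with limiting distance $\delta$.

For independent standard normal variables $Z_1,\dots,Z_r$, define
$$
\begin{aligned}
G(\mu,\tau)&=E\log\Big(\frac1r\sum_{i=1}^r\phi(\mu+Z_i;\tau^2)\Big),\\
\Lambda_r(\nu)&=\frac12\log\frac{2\pi e}{r}+\frac r2\log(1+\delta)+\sup_{\alpha,\tau}\int G(\mu-\alpha,\tau)\,d\nu,\\
\underline\Lambda_r(\delta)&=\frac12\log\frac{2\pi e}{r}+\frac r2\log(1+\delta)+\sup_\tau\Big\{G(0,\tau)-\frac{\delta}{2\tau^2}\Big\}.
\end{aligned}
$$

**Theorem 3.** *For every integer $r\ge2$:*

*i) $k^{-1}\log B^{AI}_{p0}\to\Lambda_r(\nu)$ in probability.*

*ii) For $\delta>0$, $(r,\delta)\in S^{AI}$ if and only if $\underline\Lambda_r(\delta)<0$.*

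*iii) $B^{AI}_{p0}$ is consistent under $M_0$.*

*iv) There is $\bar\delta>\delta^{IP}(r)$ such that $(r,\delta)\in S^{AI}$ for all $0<\delta<\bar\delta$. On the other hand, $(r,\delta)\notin S^{AI}$ if $\delta\ge r^{1/(r-1)}-1$.*

*v) For every $\delta$ in a nonempty open interval, there are two alternatives at distance $\delta$ under which $B^{AI}_{p0}$ tends to zero and to infinity, respectively.*

*Proof.* See Appendix G.

The bound $r^{1/(r-1)}-1$ in iv) coincides with the threshold for the beta-prime mixture of $g$-priors (Wang and Maruyama, 2016, equation 3.5).

## 5 Conclusion

Intrinsic priors reproduce the arithmetic intrinsic Bayes factor in only part of the range $b<1$ where they are consistent. For the balanced analysis of variance the results are as follows.

| True model | Equivalence holds if and only if | Order of $\log(B^{IP}_{p0}/B^{AI}_{p0})$ beyond the critical rate |
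|---|---|---|
| $M_0$, or $\delta<1$ | $p=o(n^{2/5})$ | $p^{5/3}/n^{2/3}$ |
| $\delta=1$ | $p=o(n^{4/9})$ | $p^{9/5}/n^{4/5}$ |
| $\delta>1$ | $p=o(n^{1/2})$ | $p^2/n$ |

Beyond the critical rate, averaging over training samples favours $M_0$ more than the intrinsic priors do, whichever model is true. These are leading-order statements. For $\delta\le1$ they neglect terms of order $p^2/n$, which matter when $n/p$ is moderate.

For $b=1$ the discrepancy changes the selected model. At every integer $r\ge2$ the set $S^{IP}$ is strictly contained in $S^{AI}$, so the criterion of Moreno et al. (2025) prefers $B^{IP}_{p0}$ to the procedure from which it was derived. Moreover, unlike the Bayes factors in that paper, $B^{AI}_{p0}$ has a limit that is not determined by $(r,\delta)$.

We have treated alternatives only for the balanced one-way design with bounded means, and only the reference priors as starting priors.

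## Appendix A. Proof of Lemma 1

By (2), in both settings $\Pi$ has density proportional to
$$
\rho(z)\,(1+\tau^2)^{-1/2}e^{-k\Phi(\tau)}\,\phi\Big(\alpha;\frac{1+\tau^2}{k}\Big),
$$
where
$$
\Phi(\tau)=\frac12\Big[\log(1+\tau^2)+\frac{\delta_k}{1+\tau^2}\Big],\qquad
\rho(z)=\frac1k\sum_je^{-(\mu_j-\alpha)^2/(2+2\tau^2)} .
$$
The factor $\rho$ is at most one and converges locally uniformly to a positive continuous function. The function $\Phi$ grows like $\log\tau$, and its limit has a unique minimum at $\tau^2=(\delta-1)_+$. Hence the mass outside any neighbourhood of $z^*$ is exponentially small in $k$. Since $\lambda_n=o(k)$, this proves all the assertions for $\delta>1$.

For $\delta\le1$ it suffices to work near $z^*=0$, where $\rho(z)(1+\tau^2)^{-1/2}$ is asymptotically constant. As $k\to\infty$ and $\tau\to0$,
$$
\Phi(\tau)-\Phi(0)\sim\begin{cases}(1-\delta)\tau^2/2,&\delta<1,\\ \tau^4/4,&\delta=1.\end{cases}
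$$
Thus $k^{1/2}\tau$, respectively $k^{1/4}\tau$, converges to a law on $(0,\infty)$. Part i) follows because $k^{3/2}/r=\lambda_n^{3/2}$ in the first case and $k^{5/4}/r=\lambda_n^{5/4}$ in the second.

We also have $k\eta^2=\lambda_n$ in the first case and $k\eta^4=\lambda_n$ in the second. In the variable $x$, the exponent of the density is therefore
$$
-\lambda_n\Big[\frac{a^2}{2}+\frac{(1-\delta)t^2}{2}\Big],\qquad\text{respectively}\qquad-\lambda_n\Big[\frac{a^2}{2\eta^2}+\frac{t^4}{4}\Big],
$$
up to a factor that is arbitrarily close to one for large $k$ and $z$ in a small neighbourhood of $0$. Integration gives ii) and iii). ∎

## Appendix B. Proof of Lemma 2

Put $f_j=E\hat f_j$, $q_j=E\hat q_j$, $\xi_j=\hat f_j/f_j-1$ and $d=r\tau\ge r^{3/5}$. Then $T(z)=\sum_j\xi_j$. Since $0\le\psi_z\le C/\tau$ and $E\psi_z=1$,
$$
E\xi_j^2\le C/d,\qquad E\xi_j^4\le C/d^2,\qquad P(\xi_j<-1/2)\le e^{-d/C},
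$$
the last by Bernstein's inequality. The first bound gives the assertion on $\operatorname{Var}T$.

On $\{\xi_j\ge-1/2\}$ we have $|\log(1+\xi_j)-\xi_j+\xi_j^2/2|\le C|\xi_j|^3$. On the complement,
$$
0\ge\log(1+\xi_j)\ge\log\big(\psi_z(y_{j1};\mu_j)/r\big),
$$
and the last variable has $L^2$ norm at most $Cr$. The Cauchy–Schwarz inequality now gives
$$
E\big|\log(1+\xi_j)-\xi_j+\xi_j^2/2\big|\le Cd^{-3/2}.
$$
By independence, $E|\sum_j(\xi_j^2-E\xi_j^2)|\le C\sqrt k/d$. Therefore
$$
\sum_j\log(1+\xi_j)=T(z)-\tfrac12\operatorname{Var}T(z)+o_P(k/d).
$$

By (4), $\Xi=U\prod_j(1+\xi_j)$, where $U$ is a convex combination, with nonrandom weights, of the variables $U_j=(\hat q_j/q_j)/(1+\xi_j)$. Direct integration gives
$$
q_j=\frac{2\sqrt2\,\tau}{\pi(1+\tau^2)}\,\phi\big(\sqrt2(\mu_j-\alpha);1+\tau^2\big)\ge\tau/C .
$$
By (5), $\hat q_j/q_j$ is a $U$-statistic of order two whose kernel has mean one and lies in $[0,C/\tau^2]$. Its variance is thus at most $C/(r\tau^2)\le Cr^{-1/5}$.

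On $\{\xi_j\ge-1/2\}$ we have $|U_j-1|\le2|\hat q_j/q_j-1|+2|\xi_j|$. On the complement, $U_j\le f_j/q_j\le C/\tau$ because $\hat q_j\le\hat f_j$. Hence $E|U-1|\to0$ uniformly. ∎

## Appendix C. Proof of Lemma 3

**i)** Let $z=\eta x$ and $z'=\eta x'$. Let $u_i$ be $y_i$ standardized by the mean and variance of $Q_{z,Ey_i}$. The vector of these means belongs to the column space of $\mathbf X$. By (1), $\Xi(z)$ is therefore a nonrandom convex combination of the variables
$$
\Xi_\ell=Y_\ell\prod_{i\in\ell}\psi_z(y_i;Ey_i),\qquad Y_\ell=\sqrt{\pi/2}\,|\mathbf e_\ell'\mathbf u_\ell|,\tag{7}
$$
each of mean one. In the null setting the weights are the $w_\ell$.

Write $T(z')=T_1+T_2$, where $T_1$ collects the terms with $i\in\ell$. Let $Q$ be the product of the laws $Q_{z,Ey_i}$ for $i\in\ell$. Then
$$
E[\Xi_\ell e^{-T(z')}]=E_Q[Y_\ell e^{-T_1}]\ Ee^{-T_2}.
$$
Each summand of $T(z')$ is bounded by $C/(r\eta)$, which tends to zero. Consequently
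$$
\log Ee^{-T_2}\le\big(\tfrac12+o(1)\big)\operatorname{Var}T(z')=\lambda_n\big[\tfrac12K(x',x')+o(1)\big].
$$
The means of the observations in $\ell$ are $\mu_1,\dots,\mu_k$, with one repetition. Thus (6) gives $E_QT_1=\lambda_n(K(x,x')+o(1))$.

Let $q'=(r\eta)^{1/2}$ and let $q$ be the conjugate exponent. Hölder's inequality and Hoeffding's lemma give
$$
\log E_Q[Y_\ell e^{-T_1}]\le\log\|Y_\ell\|_{L^q(Q)}-E_QT_1+\frac{Cq'k}{(r\eta)^2}.
$$
Under $Q$, the variable $\mathbf e_\ell'\mathbf u_\ell$ is standard normal. Since $q\to1$, the first term on the right tends to zero. The last term is $o(\lambda_n)$. All the bounds are uniform in $\ell$, and i) follows.

**ii)** Fix $\epsilon>0$. Every point $x_0=(a_0,t_0)$ of the compact set $\{J\le c_0\}$ has a bounded open neighbourhood $O$ in $\mathbb R\times[0,\infty)$, and an associated point $x'$ with $t'>0$, such that
$$
\inf_{\bar O}J+\inf_{x\in\bar O}K(x,x')-\tfrac12K(x',x')>c_0-\epsilon .
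$$
Indeed, if $t_0>0$, take $x'=x_0$ and use the lower semicontinuity of $J$. If $t_0=0$, then $\delta\le1$. Take $x'=(a_0,t')$ with $t'$ small, and note that
$$
K(x_0,x')-\tfrac12K(x',x')=h(1-2^{-3/2})/t' .
$$

By part i) and Lemma 1 iii), for large $n$,
$$
E\Big[e^{-T(\eta x')}\int_{\eta O}\Xi\,d\Pi\Big]\le e^{-(c_0-\epsilon)\lambda_n}.
$$
Since $T(\eta x')=O_P(\sqrt{\lambda_n})$, Markov's inequality shows that $\int_{\eta O}\Xi\,d\Pi\le e^{-(c_0-2\epsilon)\lambda_n}$ with probability tending to one.

Finitely many sets $O$ cover $\{J\le c_0\}$. The integral of $\Xi$ over the remaining region has expectation at most $e^{-(c_0+o(1))\lambda_n}$, again by Lemma 1. Markov's inequality and (3) complete the proof. ∎

## Appendix D. Proof of Lemma 4

Let $\mathbb E$ denote expectation under the reference posterior of $M_p$. Then $B^I_{p0}/B^N_{p0}=\mathbb E[\sigma\pi^I(\boldsymbol\beta,\sigma)]$, and likewise for $\pi^{IP}$.

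Under this posterior $\sigma^{-2}\sim\chi^2_{n-k}/R$, where the residual sum of squares satisfies $R=n-k+O_P(\sqrt n)$. Put $\varepsilon_n=k/\sqrt n+k^2/n$. The moments and moment generating function of the chi-square law give, for every fixed $C$,
$$
\mathbb E|\sigma^{-2}-1|+|\mathbb E\log\sigma|=O_P(n^{-1/2}),\qquad \log\mathbb E\,e^{\pm Ck(\sigma^{-2}-1)}=O_P(\varepsilon_n).\tag{8}
$$
Since $k^2/n=\eta\lambda_n$, we have $\varepsilon_n=o(1+\lambda_n)$ when $\delta\le1$.

**The null setting.** Integrating $\alpha$ out of (2) and rescaling $\tau$ gives
$$
\frac{\sigma\pi^I(\boldsymbol\beta,\sigma)}{EA}=\sigma^{-p}\sum_\ell w_\ell\int e^{-d_\ell/(2+2\tau^2)}\,\Pi(dz),\qquad d_\ell=\min_\alpha\frac{\|\mathbf X_\ell\boldsymbol\beta-\alpha\mathbf 1\|^2}{\sigma^2}.
$$
We have $\sum_\ell w_\ell d_\ell\le\max_i\omega_i\,\|\mathbf X\boldsymbol\beta\|^2/\sigma^2$. By (D) and Jensen's inequality, the displayed ratio lies between
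$$
\sigma^{-p}\exp\Big\{-\frac{Cp\,\|\mathbf X\boldsymbol\beta\|^2}{n\sigma^2}\Big\}\qquad\text{and}\qquad\sigma^{-p}.
$$
The same calculation gives the same bounds for $\kappa\sigma\pi^{IP}/EA$. With $\hat{\boldsymbol\beta}$ the least squares estimator,
$$
\mathbb E\big[\|\mathbf X\boldsymbol\beta\|^2/\sigma^2\big]=k+\|\mathbf X\hat{\boldsymbol\beta}\|^2(n-k)/R=O_P(k).
$$
Apply Jensen's inequality to the lower bound, and $\sigma^{-p}\le e^{p(\sigma^{-2}-1)/2}$ to the upper bound. By (8), the logarithm in the lemma is $O_P(\varepsilon_n)$.

**The one-way setting.** Given $\sigma$, the group means are a posteriori independent $N(\bar y_j,\sigma^2/r)$. Integrate out these means and $\alpha$, and put $t=\tau/\sigma$. Each quantity in the table below then equals
$$
\frac{2}{\pi\sqrt k}\,\mathbb E\int_0^\infty H(\sigma^2v,s)\,\bar\rho\,\frac{dt}{1+t^2},\qquad H(u,s)=(2\pi u)^{-(k-1)/2}e^{-ks/(2u)},\tag{9}
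$$
where $s=k^{-1}\sum_j(m_j-\bar m)^2$ and
$$
\bar\rho=\frac{\sqrt\theta}{k}\sum_j\int e^{-(\theta-1)(m_j-\alpha)^2/(2\sigma^2v)}\,\phi(\alpha-\bar m;\sigma^2v/k)\,d\alpha .
$$

| Quantity | $m_j$ | $v$ | $\theta$ |
|---|---|---|---|
| $EA$ (with $\sigma\equiv1$) | $\mu_j$ | $1+t^2$ | $2$ |
| $B^I_{p0}/B^N_{p0}$ | $\bar y_j$ | $1+t^2+1/r$ | $2v/(v+1/r)$ |
| $B^{IP}_{p0}/B^N_{p0}$ | $\bar y_j$ | $\frac{k}{k+1}(1+t^2)+1/r$ | $1$ |

Write $u=\sigma^2v$. By Jensen's inequality, $e^{-(s/u+1/k)/2}\le\bar\rho\le\sqrt2$. In the third row $\bar\rho=1$. In the first two rows $\bar\rho\to\rho^*(u)=\sqrt2\int e^{-\mu^2/(2u)}d\nu$ in probability, uniformly for $u$ in compact subsets of $(0,\infty)$. In the last two rows,
$$
k(s-\delta_k)=2V_n+(k/r)(1+o_P(1)),\qquad V_n\sim N(0,k\delta_k/r).\tag{10}
$$

*Suppose that $\delta>1$.* We have $H(u,s)=(2\pi s)^{-(k-1)/2}\chi(u/s)$, where $\chi(w)=w^{-(k-1)/2}e^{-k/(2w)}$. For $(\sigma,s)$ near $(1,\delta)$, the function $t\mapsto\chi(\sigma^2v/s)$ has a nondegenerate interior maximum. Laplace's method gives, uniformly on that neighbourhood,
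$$
\int_0^\infty\chi(\sigma^2v/s)\,\bar\rho\,\frac{dt}{1+t^2}=k^{-1/2}e^{-k/2}\big[C(\sigma,s)\rho^*(s)+o_P(1)\big].
$$
The positive continuous function $C(\sigma,s)$ is the same in the three rows, and $\rho^*$ is replaced by one in the third. For the remaining values of $\sigma$ the integral is $O(e^{-k/2})$, and their posterior probability is $O_P(1/n)$.

Since $\kappa=\rho^*(\delta)$, we conclude that
$$
B/(B^N_{p0}EA)=(s/\delta_k)^{-(k-1)/2}(1+o_P(1)).
$$
The assertion follows from (10).

*Suppose that $\delta\le1$.* Uniformly in $t$, (10) gives
$$
\log H(v,s)-\log H(v-1/r,\delta_k)=O_P(\varepsilon_n).
$$
For $s\le2$, the difference $\log H(\sigma^2v,s)-\log H(v,s)$ is at most $Ck|\sigma^{-2}-1|$. It is at least $-Ck|\sigma^{-2}-1|$ when $\sigma^2\le2$. Moreover,
$$
\frac{H\big(\frac{k}{k+1}(1+t^2),\delta_k\big)}{H(1+t^2,\delta_k)}=(1+1/k)^{(k-1)/2}e^{-\delta_k/(2+2t^2)}.\tag{11}
$$
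By (8) and the bounds on $\bar\rho$, the logarithm in the lemma is $O_P(1+\varepsilon_n)$. This suffices if $\lambda_n\to\infty$.

If $\lambda_n$ is bounded, then $\varepsilon_n\to0$, and (8) gives $\mathbb Ee^{Ck|\sigma^{-2}-1|}\to1$ by uniform integrability. As in Appendix A, the integrals (9) concentrate at $t=0$. There $\bar\rho\to\rho^*(1)$ in the first two rows, and (11) tends to $e^{(1-\delta)/2}$. Since $\kappa=\rho^*(1)e^{-(1-\delta)/2}$, the logarithm tends to zero. A general sequence $\lambda_n$ is handled by passing to subsequences. ∎

## Appendix E. Proof of Theorem 1

Here $\lambda_n\sim p^{5/3}/n^{2/3}$ and $c_0=\inf_t\{t^2/2+1/(\sqrt8\,t)\}=3/4$. Part ii) follows from Lemmas 3 and 4. For part i), Lemma 4 allows us to replace $B^{AI}_{p0}/B$ by $A/EA$ whenever $\lambda_n$ is bounded.

**Sufficiency.** We use the following facts on homogeneous polynomials with nonnegative coefficients (Anari et al., 2019; Brändén and Huh, 2020).

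- Real stable polynomials are Lorentzian.
- The multiaffine part of a Lorentzian polynomial is Lorentzian.
- Raising the nonzero coefficients of a multiaffine Lorentzian polynomial to a power in $(0,1]$ gives a Lorentzian polynomial.
- Lorentzian polynomials are log-concave on the positive orthant.

The polynomial $(\sum_is_i)\,|\mathbf X'\operatorname{diag}(\mathbf s)\mathbf X|$ is real stable. By the Cauchy–Binet formula, its multiaffine part is $\sum_\ell|\mathbf X_\ell'\mathbf X_\ell|\prod_{i\in\ell}s_i$. Hence $F(\mathbf s)=\sum_\ell w_\ell\prod_{i\in\ell}s_i$ is log-concave. By homogeneity $F^{1/(p+2)}$ is concave, so it lies below its tangent plane at $\mathbf 1$. This gives
$$
F(\mathbf s)\le\Big(\frac{\sum_i\omega_is_i}{p+2}\Big)^{p+2}\le\exp\sum_i\omega_i(s_i-1).\tag{12}
$$

Let $|\alpha|\le1$ and $\tau\le1/2$. In the notation of (7) we have $y_i^2/2\le1+u_i^2/4$, and hence $\psi_z(y_i;0)\le(C/\tau)e^{-u_i^2/4}$. If $I=\ell\cap\ell'$ is nonempty, then
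$$
E[\Xi_\ell\mid\mathbf y_I]\le\sqrt{\pi/2}\,(1+\|\mathbf u_I\|)\prod_{i\in I}\psi_z(y_i;0)\le(C/\tau)^{|I|}.
$$
The variables $\Xi_\ell$ and $\Xi_{\ell'}$ are independent given $\mathbf y_I$. Thus $E\,\Xi_\ell\Xi_{\ell'}\le(C/\tau)^{|I|}$, which also holds when $I$ is empty.

Apply (12) with $s_i=C/\tau$ on $\ell$ and $s_i=1$ elsewhere, and then average over $\ell$. By (D),
$$
E\,\Xi(z)^2\le\exp\{Ck/(r\tau)\}.
$$
If $\lambda_n\to0$, Lemma 1 i) shows that $E|\Xi(z)-1|\to0$ in $\Pi$-probability. This quantity is at most two, so $E|A/EA-1|\to0$ by (3).

**Necessity.** By part ii), it is enough to consider a subsequence with $\lambda_n\to\lambda\in(0,\infty)$. Suppose that $A/EA\to1$ in probability. Since its mean is one, it also converges in $L^1$.

Fix $x'$ with $t'>0$. By Lindeberg's theorem, $T(\eta x')$ converges in law to $T_\infty\sim N(0,\lambda K(x',x'))$. For every $M$, Lemmas 1 ii) and 3 i) give
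$$
\begin{aligned}
E\min\{e^{-T_\infty},M\}&=\lim E\Big[\frac{A}{EA}\min\{e^{-T(\eta x')},M\}\Big]\\
&\le e^{\lambda K(x',x')/2}\int e^{-\lambda K(x,x')}\,\Pi_\lambda(dx).
\end{aligned}
$$
As $M\to\infty$, the left side tends to $e^{\lambda K(x',x')/2}$. This is impossible because $K>0$. ∎

## Appendix F. Proof of Theorem 2

We first identify the constants. For $\delta\le1$ we have $K(x,x)=h/(\sqrt2\,t)$, and minimizing gives $c_0=c(\nu)>0$. For $\delta>1$,
$$
2c_0=K(z^*,z^*)=\frac{\delta}{\sqrt{\delta^2-1}}\int e^{\mu^2/(\delta^2+\delta)}d\nu-1,
$$
so $c(\nu)=c_0-1/(2\delta)$. The mean of $Q_{z^*,\mu}$ shows that $\psi_{z^*}(y;\mu)$ has covariance $-\mu/\delta$ with $y\sim N(\mu,1)$. Therefore
$$
\int\operatorname{Var}\big[\psi_{z^*}(y;\mu)+\mu y/\delta\big]\,d\nu=K(z^*,z^*)-1/\delta=2c(\nu).\tag{13}
$$
This is positive because $\psi_{z^*}$ is not affine in $y$.

**i)** By Lemmas 1 i) and 2, $\Xi(z)\to1$ in probability, uniformly on sets whose $\Pi$-measure tends to one. Since $E|\Xi-1|=2E(1-\Xi)_+$, (3) gives $A/EA\to1$ in $L^1$. Now apply Lemma 4, noting that $V_n=O_P(\sqrt{\lambda_n})$ when $\delta>1$.

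**ii)** Take finitely many convergent sequences $x_n\to x$, with limits in $\{t>0\}$. By Lindeberg's theorem, (6) and Lemma 2, the variables $\Xi(\eta x_n)$ converge jointly in law to the corresponding values of
$$
\Xi_\infty(x)=\exp\{\sqrt\lambda\,\zeta(x)-\lambda K(x,x)/2\}.
$$
Fix $M$. By Fubini's theorem and Lemma 1 ii), every moment of $\int\min\{\Xi,M\}\,d\Pi$ converges to that of $\int\min\{\Xi_\infty,M\}\,d\Pi_\lambda$. These bounded variables therefore converge in law.

The expected truncation error is $1-E\int\min\{\Xi,M\}\,d\Pi$. Its limit in $n$ tends to zero as $M\to\infty$, because $E\,\Xi_\infty=1$. Hence $A/EA$ converges in law to $\int\Xi_\infty\,d\Pi_\lambda$.

For $\delta\le1$, Lemma 4 gives the limit $W_\lambda$. It is not constant, since
$$
E[W_\lambda\zeta(x')]=\sqrt\lambda\int K(x,x')\,\Pi_\lambda(dx)>0 .
$$

For $\delta>1$, repeat the argument with a bounded continuous function of $V_n$ inserted in the moments. This shows that $(\log(A/EA),V_n)$ has the same limit law as $(T(z^*)-\lambda c_0,V_n)$. By Lemma 4, $\log(B^{AI}_{p0}/B)$ has the same limit law as $T(z^*)+V_n/\delta-\lambda c(\nu)$. By (13) and Lindeberg's theorem, this law is $N(-c(\nu)\lambda,2c(\nu)\lambda)$.

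**iii)** In view of Lemmas 3 ii) and 4, it remains to bound $A/EA$ from below. Let $x_0$ attain $c_0$, and fix $\epsilon>0$. By Lemma 2, there is a neighbourhood $O$ of $x_0$ such that
$$
\sup_{x\in O}P\big(\log\Xi(\eta x)<-\lambda_n[\tfrac12K(x_0,x_0)+\epsilon]\big)\to0 .
$$
By Fubini's theorem and Markov's inequality, with probability tending to one the reverse inequality holds on a set carrying at least half of $\Pi(\eta O)$. Lemma 1 iii) gives $\Pi(\eta O)\ge e^{-\lambda_n(J(x_0)+o(1))}$. Thus $\log(A/EA)\ge-(c_0+2\epsilon)\lambda_n$ with probability tending to one. ∎

## Appendix G. Proof of Theorem 3

**i)** Let $R$ and $R_0$ be the residual sums of squares of $M_p$ and $M_0$. Then
$$
B^N_{p0}=\frac{\Gamma(\frac{n-k}{2})}{\Gamma(\frac{n-1}{2})}\,\frac{n^{1/2}}{r^{k/2}}\,\frac{(\pi R_0)^{(n-1)/2}}{(\pi R)^{(n-k)/2}}.
$$
Since $R/(n-k)\to1$ and $R_0/n\to1+\delta$, Stirling's formula gives
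$$
k^{-1}\log B^N_{p0}\to\tfrac12\log(2\pi e/r)+\tfrac r2\log(1+\delta).
$$

We turn to $A$, using (4). On compact subsets of $\{\tau>0\}$, the gradient of $\log\hat f_j$ is bounded by $C(1+\max_iy_{ji}^2)$. The law of large numbers therefore gives
$$
\frac1k\sum_j\log\hat f_j\to\int G(\mu-\alpha,\tau)\,d\nu\tag{14}
$$
in probability, uniformly on such sets.

There is also $d>0$ such that, with probability tending to one,
$$
\frac1k\sum_j\min_i(y_{ji}-\alpha)^2\ge d(1+\alpha^2)\quad\text{for all }\alpha .
$$
For bounded $\alpha$ this follows from the uniform law of large numbers. For large $|\alpha|$ it follows from $(y-\alpha)^2\ge\alpha^2/2-y^2$.

On this event $A(z)\le\prod_j\hat f_j\le g(z)^k$, where $g(z)=\tau^{-1}e^{-d(1+\alpha^2)/(2\tau^2)}$. We have $\iint g^2\,d\alpha\,d\tau/\tau<\infty$, and $\{g\ge\epsilon\}$ is compact in $\{\tau>0\}$. The complement of this set contributes at most $C\epsilon^{k-2}$ to $A$. Taking $\epsilon$ small and using (14) gives the upper bound.

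For the lower bound, take a small closed ball on which the limit in (14) is close to its supremum. The variables $\hat q_j/\hat f_j$ are independent and lie in $[0,1]$, and their means are bounded away from zero on the ball. By Chebyshev's inequality and Fubini's theorem, with probability tending to one their average exceeds a positive constant on at least half of the ball. Now (14) gives the lower bound.

**ii)** Since $|\mu+Z_i|$ is stochastically larger than $|Z_i|$, we have $G(\mu,\tau)\le G(0,\tau)$. Also,
$$
G(\mu,\tau)=G(0,\tau)-\frac{\mu^2}{2\tau^2}+\Delta(\mu),\qquad
\Delta(\mu)=E\log\frac{\sum_i\phi(Z_i;\tau^2)e^{-\mu Z_i/\tau^2}}{\sum_i\phi(Z_i;\tau^2)}.
$$
The function $\Delta$ is even and strictly convex, and $\Delta(0)=0$. Hence $0<\Delta(\mu)\le C|\mu|/\tau^2$ for $\mu\ne0$, with $C=E\max_i|Z_i|$.

The supremum defining $\underline\Lambda_r(\delta)$ is attained for every $\delta\ge0$, because
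$$
G(0,\tau)\le-\log\tau-E\min_iZ_i^2/(2\tau^2).
$$
That supremum is convex in $\delta$, so $\underline\Lambda_r$ is continuous on $(0,\infty)$. Taking $\alpha=0$ and the maximizing $\tau$, we obtain
$$
\Lambda_r(\nu)>\underline\Lambda_r(\delta)\quad\text{whenever }\delta>0.\tag{15}
$$

Conversely, let $\nu_\epsilon$ have mass $1-\epsilon$ at zero and mass $\epsilon/2$ at each of $\pm\sqrt{\delta/\epsilon}$. At the first atom use $G(-\alpha,\tau)\le G(0,\tau)$. At the other two use the bound on $\Delta$ and the inequality $u^2-2C|u|\ge(1-\sqrt\epsilon)u^2-C^2/\sqrt\epsilon$. For all $\alpha$ and $\tau$ this gives
$$
\int G(\mu-\alpha,\tau)\,d\nu_\epsilon\le G(0,\tau)-\frac{(1-\sqrt\epsilon)\delta-C^2\sqrt\epsilon}{2\tau^2}.
$$
Hence $\Lambda_r(\nu_\epsilon)\to\underline\Lambda_r(\delta)$ as $\epsilon\to0$. Together with (15) and part i), this proves ii).

**iii)** The variable $(\sum_iZ_i^2-r)/(2r)$ has mean zero. Adding it to the logarithm in $G(0,\tau)$ and applying Jensen's inequality, which is strict here, gives
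$$
\begin{aligned}
G(0,\tau)&<\log E\Big[\phi(Z_1;\tau^2)\,e^{(\sum_iZ_i^2-r)/(2r)}\Big]\\
&=-\tfrac12\log(2\pi e)-\tfrac12\log(1+u)+\tfrac{r-1}{2}\log\tfrac{r}{r-1},
\end{aligned}
$$
where $u=(1-1/r)\tau^2$. Put $a_r=(r-1)\log\frac{r}{r-1}-\log r$. Then $a_2=0$, and $a_r<1-\log r<0$ for $r\ge3$. Since $\tau^2\le2u$ and the supremum is attained,
$$
2\underline\Lambda_r(\delta)<a_r+r\log(1+\delta)-\inf_{u>0}\Big\{\log(1+u)+\frac{\delta}{2u}\Big\}.\tag{16}
$$
Under $M_0$ the limit in i) is $\underline\Lambda_r(0)$, which is negative by (16).

**iv)** Let $0<\delta\le\delta^{IP}(r)$. Since $1/\log2-1<4/9$, we have $s=\sqrt\delta<2/3$. The expression in braces in (16) is increasing for $u\ge1$. For $u\le1$ it is at least
$$
u\log2+\frac{\delta}{2u}\ge\sqrt{2\delta\log2}\ge\frac76\,s .
$$
The condition $\delta\le\delta^{IP}(r)$ is equivalent to
$$
r\log(1+\delta)\le r\log(r+\delta)-(r-1)\log(r+1),
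$$
and so it implies
$$
a_r+r\log(1+\delta)\le(r-1)\log\frac{r^2}{r^2-1}+\delta\le\frac{1}{r+1}+\delta .
$$
Also $a_r+r\log(1+\delta)\le r\delta$. Thus (16) yields
$$
2\underline\Lambda_r(\delta)<\min\Big\{rs^2-\frac76s,\ \ s^2+\frac{1}{r+1}-\frac76s\Big\}.
$$
The first expression is nonpositive for $s\le7/(6r)$. The second is convex in $s$. It is nonpositive at $s=7/(6r)$ because $\frac{49}{36}(1-r^{-2})>1$, and at $s=2/3$ because $r\ge2$. Therefore $\underline\Lambda_r<0$ on $(0,\delta^{IP}(r)]$.

In the other direction, concavity of the logarithm gives $G(0,\tau)\ge E\log\phi(Z_1;\tau^2)$. Taking $\tau^2=1+\delta$, we obtain
$$
2\underline\Lambda_r(\delta)\ge(r-1)\log(1+\delta)-\log r,
$$
which is nonnegative for $\delta\ge r^{1/(r-1)}-1$. Part iv) follows from ii), with $\bar\delta$ the least positive zero of $\underline\Lambda_r$.

**v)** Let $\nu^{\delta}$ be the uniform law on $\{\pm\sqrt\delta\}$. By (15), $\Lambda_r(\nu^{\bar\delta})>0$. The map $\delta\mapsto\Lambda_r(\nu^\delta)$ is a supremum of continuous functions, so it remains positive on an open interval to the left of $\bar\delta$. On that interval $B^{AI}_{p0}\to\infty$ under $\nu^\delta$. There we also have $\underline\Lambda_r(\delta)<0$, so $B^{AI}_{p0}\to0$ under $\nu_\epsilon$ for small $\epsilon$. ∎
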